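# Strong duality for countable monotropic problems with divergent sums and submodular conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study extended monotropic problems with countably many blocks and balance equations, without assuming that the costs are summable or that an equation involves only finitely many blocks. The duality gap is measured by the sum of the Fenchel–Young gaps of the blocks. Each block is assumed to enter finitely many equations, each with a fixed sign, and to have a finite submodular conjugate. Under these assumptions alone, the problem with linearly penalized equations has zero gap and an optimal price vector. The constrained problem has the same property if and only if it admits an ordered pair of lower and upper price vectors. The results apply to convex minimum cost flows with gains on countable capacitated networks of arbitrary degrees. They also lead to a minimum cost extension of the max-flow min-cut theorem for countable networks. Examples show that the criterion fails without countability, or without finiteness or submodularity of the conjugates.

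**Keywords** Monotropic optimization · Strong duality · Infinite network · Minimum cost flow · Submodularity · Fixed point

**Mathematics Subject Classification** 90C25 · 90C35 · 90C46 · 05C63

## 1 Introduction

A basic form of the extended monotropic problem of Rockafellar [17] and Bertsekas [4] is

$$
(\mathrm P)\qquad
\begin{aligned}
&\text{minimize} && \sum_{e\in A} f_e(x_e)\\
&\text{subject to} && \sum_{e\in A} x_{e,i}=0,\quad i\in N,
\end{aligned}
$$

where the functions $f_e$ are convex and $x_{e,i}$ is the net amount that block $e$ delivers to node $i$. The dual problem maximizes $-\sum_e f_e^*(p)$ over price vectors $p\in\mathbb R^N$. When the blocks are the arcs of a network, (P) is the convex minimum cost flow problem.

For infinitely many blocks, Burachik and Majeed [5] and Luc and Volle [12] relate strong duality to the closedness of certain sums of epigraphs. Ghate [8], Nourollahi and Ghate [14], and Luc and Volle [12] also treat infinite networks. The network theorem of [12] assumes finite degrees and summable sup norms of the arc costs. These assumptions allow one to pass to the limit in finite truncations. With infinite degrees the set of flows need not be closed, as [12] points out, because mass can disappear at a node in the limit. With divergent costs, as in undiscounted or spatially homogeneous models, equality of optimal values carries no information.

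Infinite combinatorics meets both difficulties and replaces equality of values by complementary slackness. The closest result to ours is the theorem of Aharoni, Berger, Georgakopoulos, Perlstein and Sprüssel [1]: every countable network has a flow and a cut in complementary slackness. Matchings with finitely many rational weights are treated in [2], where obstructions for other weights are also given. In economics, equilibria in locally finite infinite trading networks have been obtained by compactness [9]. We know of no duality theorem for general convex costs that allows both infinite degrees and divergent sums.

Our aim is to prove such a theorem. Exact complementary slackness can fail even with a single node (Example 4), so we work with

$$
\operatorname{gap}(x,p)=\sum_{e\in A}\bigl(f_e(x_e)+f_e^*(p)-\langle p,x_e\rangle\bigr).
$$

This sum has nonnegative terms and is always defined. For feasible $x$ it is the usual duality gap when all series converge absolutely. We assume that the problem is countable and that each block has finitely many coordinates, each of fixed sign, and a finite submodular conjugate. As in [1], a node is balanced if its inflow and outflow agree in $[0,+\infty]$.

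Let $g(p)$ be the infimum of the gap over feasible $x$. Define $g^-(p)$ and $g^+(p)$ in the same way, with the equations relaxed to "$\le$" and "$\ge$" respectively. The main result (Theorem 2) says that between any two price vectors $\alpha\le\beta$ there is a price vector $q$ with

$$
g(q)\le g^-(\alpha)+g^+(\beta).
$$

This gives a necessary and sufficient condition for strong duality, which can often be verified node by node. Our prices may have infinite support, so the theorem complements the finite support results of [12] and does not contain them.

Several ideas are borrowed. Lower and upper solutions are classical for finite nonlinear networks [16]. Approximate equilibria with individually quoted prices go back to the auction procedures of [11]; see also [3, 10]. Tarski's theorem is a standard tool for stable matchings [7], and our splitting of nodes is a form of the line graph transformation in [1]. The main new step is to raise the quoted prices along a chain on which possibly divergent supplies and demands remain continuous, and to allow each block its own summable error.

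Section 2 fixes the setting, and Section 3 contains the fixed point argument. Section 4 proves strong duality for penalized problems. Section 5 proves the main theorem, and Section 6 examines its hypotheses. Section 7 treats networks and transportation problems.

## 2 Preliminaries

Sums of nonnegative terms are taken in $[0,+\infty]$, and $0\cdot\infty=0$. We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. Vectors are ordered coordinatewise. A function $\varphi$ on $\mathbb R^n$ is *submodular* if $\varphi(p\vee q)+\varphi(p\wedge q)\le\varphi(p)+\varphi(q)$. If it is also differentiable, then $\partial_j\varphi$ is nonincreasing in $p_i$ for $i\ne j$.

For each block $e\in A$ we are given a finite set $N_e\subset N$ and a proper convex lower semicontinuous function $f_e$ on $\mathbb R^{N_e}$. The following hypothesis is in force except in Section 6.

**(H)** *The sets $N$ and $A$ are countable, and for every $e\in A$:*

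- (a) *the conjugate $f_e^*$ is finite everywhere;*
- (b) *each coordinate is either nonnegative on $\operatorname{dom}f_e$ or nonpositive on $\operatorname{dom}f_e$;*
- (c) *$f_e^*$ is submodular.*

Condition (a) holds if $f_e$ has a bounded domain or superlinear growth. Condition (c) is the gross substitutes property. It holds, for instance, for $M^\natural$-convex functions [13].

A pair $(e,i)$ with $i\in N_e$ is a *port* at $i$. It is an *output* if the corresponding coordinate is nonnegative on $\operatorname{dom}f_e$, and an *input* otherwise. Thus $f_e^*$ is nondecreasing in output prices and nonincreasing in input prices.

**Example 1** Let $c_e$ be a proper convex lower semicontinuous function with domain in $\mathbb R_+$ and finite conjugate. An *arc* from $i$ to $j\neq i$ with gain $\mu>0$ is the block given by $f_e(-\xi,\mu\xi)=c_e(\xi)$, and $f_e=+\infty$ elsewhere. Its conjugate $c_e^*(\mu p_j-p_i)$ is submodular. An *entry arc* has one port and $f_e(\xi)=c_e(\xi)$. An *exit arc* has one port and $f_e(-\xi)=c_e(\xi)$. Fixed supplies and demands are entry and exit arcs with one-point domains. All these blocks satisfy (a)–(c).

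An *allocation* is an element $x$ of $\prod_e\operatorname{dom}f_e$. We put $x_{e,i}=0$ for $i\notin N_e$, and

$$
\operatorname{in}_i(x)=\sum_e x_{e,i}^+,\qquad \operatorname{out}_i(x)=\sum_e x_{e,i}^-.
$$

An allocation is *deficient* if $\operatorname{in}_i\le\operatorname{out}_i$ at every node, *abundant* if $\operatorname{in}_i\ge\operatorname{out}_i$ at every node, and a *flow* if it is both. The excess and the shortage at $i$ are

$$
\operatorname{ex}_i=(\operatorname{in}_i-\operatorname{out}_i)^+,\qquad \operatorname{sh}_i=(\operatorname{out}_i-\operatorname{in}_i)^+,
$$

with the convention $\infty-\infty=0$ of [1]. If every node has finite total input capacity or finite total output capacity, the balance equations of a flow converge absolutely.

For $p\in\mathbb R^N$, restricted to $N_e$ where necessary, put

$$
\gamma_e(y,p)=f_e(y)+f_e^*(p)-\langle p,y\rangle\ge0,\qquad
\operatorname{gap}(x,p)=\sum_e\gamma_e(x_e,p).
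$$

Let $g(p)$, $g^-(p)$ and $g^+(p)$ be the infima of $\operatorname{gap}(\cdot,p)$ over flows, deficient allocations and abundant allocations respectively. We say that (P) has *zero duality gap* if $\inf_p g(p)=0$, and that *strong duality* holds if $g(q)=0$ for some $q$. We call $\alpha$ a *lower price vector* if $g^-(\alpha)=0$, and $\beta$ an *upper price vector* if $g^+(\beta)=0$.

**Remark 1** Let $x$ be a flow. If $\sum_e|f_e(x_e)|$ and $\sum_{e,i}|p_ix_{e,i}|$ are finite, then $\sum_e\langle p,x_e\rangle=0$. In that case $\operatorname{gap}(x,p)$ is the difference of the primal and dual objective values. So our notion of strong duality corresponds to the relation $\inf(\mathrm P)=\max(\mathrm D)$ of [12].

The gap remains a certificate without any summability. If $x'$ differs from $x$ in finitely many blocks and $\sum_e(x'_{e,i}-x_{e,i})=0$ for all $i$, then

$$
\sum_e\bigl(f_e(x'_e)-f_e(x_e)\bigr)=\sum_e\bigl(\gamma_e(x'_e,p)-\gamma_e(x_e,p)\bigr)\ge-\operatorname{gap}(x,p).
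$$

We use three classical facts.

- An order preserving self-map of a complete lattice has a fixed point [18].
- If $X$ is convex, $Y\subset\mathbb R^n$ is compact and convex, both are nonempty, and $L:X\times Y\to\mathbb R$ is convex in $x$ and affine in $y$, then $\inf_X\max_YL=\max_Y\inf_XL$ [6].
- A finite-valued partial infimum of a submodular function on $\mathbb R^m\times\mathbb R^n$ is submodular [19].

## 3 A balancing lemma

Let $V$ be a set, whose elements we call markets. For each $v\in V$ we are given numbers $\alpha_v\le\beta_v$ and $\eta_v>0$, and an index set $K_v$ partitioned into $K_v^+$ and $K_v^-$. The sets $K_v$ are pairwise disjoint. The coordinates of $\pi\in\prod_v[\alpha_v,\beta_v]^{K_v}$ are called *quotes*.

For each $k\in K_v$ let $Q_k(\pi)$ be a real function that is

- nonnegative if $k\in K_v^+$, and nonpositive if $k\in K_v^-$;
- continuous and nondecreasing in $\pi_k$;
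- independent of the other quotes in $K_v$, and nonincreasing in the quotes outside $K_v$.

Supply and demand in market $v$ are $S_v=\sum_{k\in K_v}Q_k^+$ and $D_v=\sum_{k\in K_v}Q_k^-$. They may be infinite.

**Lemma 1** *There is $\pi$ such that, for every $v\in V$:*

- (i) *$|\pi_k-\pi_l|\le\eta_v$ for all $k,l\in K_v$;*
- (ii) *if $S_v(\pi)>D_v(\pi)$, then all quotes in $K_v$ equal $\alpha_v$;*
- (iii) *if $S_v(\pi)<D_v(\pi)$, then all quotes in $K_v$ equal $\beta_v$.*

*Proof* For a well-ordered set $K$ let

$$
\Lambda(K)=\{\lambda\in[0,1]^K:\ \lambda_k(1-\lambda_l)=0\text{ whenever }l<k\}.
$$

This set is compact in the product topology and contains the constant vectors $0$ and $1$. Suppose two of its elements first differ at $k$, with $\lambda_k<\lambda'_k$. Then both equal $1$ before $k$, and $\lambda$ vanishes after $k$. Hence $\Lambda(K)$ is a chain, and it is dense: between two distinct elements lies a third.

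*Claim.* If the functions $h_k:[0,1]\to\mathbb R_+$ are continuous and nondecreasing, then $h(\lambda)=\sum_kh_k(\lambda_k)$ is continuous from $\Lambda(K)$ to $[0,+\infty]$.

Lower semicontinuity is clear. Upper semicontinuity is clear at $\lambda=1$, where $h$ is largest. Otherwise let $k$ be the first index with $\lambda_k<1$. Every $\lambda'$ in the neighborhood $\{\lambda'_k<1\}$ satisfies $\lambda'_l\le\lambda_l$ for $l\ne k$. Thus $h(\lambda')\le h_k(\lambda'_k)+\sum_{l\ne k}h_l(\lambda_l)$, which proves the claim.

Fix $v$ and well-order $K_v^+$ and $K_v^-$. Choose $\alpha_v=t_0\le\dots\le t_n=\beta_v$ with $n\ge1$ and $d_j=t_{j+1}-t_j\le\eta_v$. Let $C_v\subset\mathbb R^{K_v^+}\times\mathbb R^{K_v^-}$ be the union, over $j<n$, of the sets

$$
\{(t_j+d_j\lambda,\ t_j):\lambda\in\Lambda(K_v^+)\},\qquad
\{(t_{j+1},\ t_{j+1}-d_j\lambda):\lambda\in\Lambda(K_v^-)\},
$$

where numbers stand for constant vectors. Each of these $2n$ chains begins where the preceding one ends. So $C_v$ is a compact dense chain from $\alpha_v$ to $\beta_v$, and in particular a complete lattice. Its elements satisfy (i).

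Fix the quotes outside $K_v$. On each of the $2n$ pieces, one of $S_v,D_v$ is constant and the other has the form considered in the claim. Both are therefore continuous on $C_v$. For $\pi\in\prod_wC_w$, let $T_v(\pi)$ be the largest element of the compact set

$$
\{\alpha_v\}\cup\{c\in C_v:\ S_v\le D_v\text{ when the quotes in }K_v\text{ are replaced by }c\}.
$$

Raising the quotes outside $K_v$ lowers $S_v$ and raises $D_v$. Hence $T=(T_v)_v$ preserves order and has a fixed point $\pi$.

Property (ii) follows from the definition of $T_v$. If $\pi|_{K_v}$ is not the top of $C_v$, then by density it is a limit of larger elements. At those elements $S_v>D_v$, so continuity gives $S_v(\pi)\ge D_v(\pi)$. This proves (iii). □

## 4 Duality for penalized problems

Fix $\alpha\le\beta$ in $\mathbb R^N$. Suppose that node $i$ may sell its excess at price $\alpha_i$ and cover its shortage at price $\beta_i$. The dual variable of this penalized problem ranges over the box $[\alpha,\beta]$, and the sum of the Fenchel–Young gaps becomes

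$$
G(x,p)=\operatorname{gap}(x,p)+\sum_i\bigl((p_i-\alpha_i)\operatorname{ex}_i(x)+(\beta_i-p_i)\operatorname{sh}_i(x)\bigr).
$$

The essential step is to make this sum finite.

**Proposition 1** *There are an allocation $x$ and $p\in[\alpha,\beta]$ with $G(x,p)<+\infty$.*

*Proof* Put $n_e=|N_e|$. Let $u_e\ge1$ bound the sup norm of the subgradients of $f_e^*$ at all points within sup distance $1$ of the box. Choose $\eta_e\in(0,1]$ with $\sum_en_eu_e\eta_e<+\infty$.

*Step 1: smoothing.* Convolve $f_e^*$ with a smooth probability density supported in $[-\eta_e,\eta_e]^{N_e}$. The result is smooth, convex and submodular. Let $\psi_e$ be its gradient. The component $\psi_{e,i}$ is continuous, nondecreasing in coordinate $i$ and nonincreasing in the others. It is bounded by $u_e$ in absolute value on the box.

For $a,s$ in the box with $\|s-a\|_\infty\le2\eta_e$ we have

$$
\gamma_e(\psi_e(a),s)\le6n_eu_e\eta_e. \tag{1}
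$$

Indeed, $\psi_e(a)$ is an average of gradients $\zeta=\nabla f_e^*(r)$ with $\|r-s\|_\infty\le3\eta_e$. For each of them,

$$
\gamma_e(\zeta,s)=f_e^*(s)-f_e^*(r)-\langle\zeta,s-r\rangle\le6n_eu_e\eta_e,
$$

and the sublevel sets of $\gamma_e(\cdot,s)$ are closed and convex. In particular $\psi_e(a)\in\operatorname{dom}f_e$.

*Step 2: one market for each port.* For a port $v=(e,i)$ put $[\alpha_v,\beta_v]=[\alpha_i,\beta_i]$, $\eta_v=\eta_e$ and $u_v=u_e$. The set $K_v$ consists of $v$ itself and of all pairs $(v,w)$, where $w$ is a port of the opposite kind at $i$. Put

$$
Q_v(\pi)=\psi_{e,i}(\pi^e),\qquad \pi^e=(\pi_{(e,j)})_{j\in N_e}.
$$

From now on $v$ denotes an output and $w$ an input. When they are at the same node, put

$$
z_{vw}=\frac{u_v}{\eta_v}\bigl(\pi_{(w,v)}-\pi_{(v,w)}\bigr)^+,\qquad Q_{(v,w)}=-z_{vw},\qquad Q_{(w,v)}=z_{vw}.
$$

The assumptions of Lemma 1 hold. Take the resulting $\pi$ and define $x_e=\psi_e(\pi^e)$. We write $x_v$ and $x_w$ for the coordinates of $x$ at the ports.

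Fix a node $i$, and consider ports at $i$. If all quotes of $v$ equal $\beta_i$, then $z_{vw}=0$ for every $w$. If all quotes of $w$ equal $\alpha_i$, then $z_{vw}=0$ for every $v$. So (ii) and (iii) of Lemma 1 give

$$
r_v:=x_v-\sum_wz_{vw}\ge0,\qquad r_w:=|x_w|-\sum_vz_{vw}\ge0.
$$

They also show that $r_v>0$ implies $\pi_v=\alpha_i$, and that $r_w>0$ implies $\pi_w=\beta_i$. Summing over the ports at $i$ gives

$$
\operatorname{ex}_i(x)\le\sum_vr_v,\qquad \operatorname{sh}_i(x)\le\sum_wr_w. \tag{2}
$$

*Step 3: one price for each node.* Since $z_{vw}\le x_v\le u_v$, we have $\pi_{(w,v)}\le\pi_{(v,w)}+\eta_v$. By Lemma 1(i), $\pi_w-\eta_w\le\pi_v+2\eta_v$. Put

$$
s_v=\min\{\beta_i,\pi_v+2\eta_v\},\qquad s_w=\max\{\alpha_i,\pi_w-2\eta_w\}.
$$

Then $s_w\le s_v$ for all $v,w$ at $i$. Choose $p_i\in[\alpha_i,\beta_i]$ with $s_w\le p_i\le s_v$ for all of them. If $z_{vw}>0$, then $\pi_v-\eta_v\le\pi_w+\eta_w$. Consequently,

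$$
\begin{aligned}
z_{vw}>0&\ \Rightarrow\ s_v-s_w\le3\eta_v+3\eta_w,\\
r_v>0&\ \Rightarrow\ s_v-\alpha_i\le2\eta_v,\\
r_w>0&\ \Rightarrow\ \beta_i-s_w\le2\eta_w.
\end{aligned}\tag{3}
$$

*Step 4: the estimate.* Let $s^e=(s_{(e,j)})_{j\in N_e}$. The monotonicity of $f_e^*$ gives $f_e^*(p)\le f_e^*(s^e)$. By (1),

$$
\gamma_e(x_e,p)\le6n_eu_e\eta_e+\sum_{i\in N_e}|x_{e,i}|\,|s_{(e,i)}-p_i|.
$$

Collect the terms of the last sums that belong to node $i$, and add the penalty term of $G$ at $i$. By (2), the total is at most

$$
\sum_{v,w}z_{vw}(s_v-s_w)+\sum_vr_v(s_v-\alpha_i)+\sum_wr_w(\beta_i-s_w).
$$

By (3), this is at most $3\sum_vu_v\eta_v+3\sum_wu_w\eta_w$. All rearranged terms are nonnegative. Hence $G(x,p)\le9\sum_en_eu_e\eta_e<+\infty$. □

**Theorem 1** *Under (H), for every $\alpha\le\beta$ there is $q\in[\alpha,\beta]$ such that the infimum of $G(x,q)$ over all allocations $x$ is zero.*

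*Proof* Take $(x^0,p^0)$ from Proposition 1. Let $\mathcal X$ be the set of allocations that differ from $x^0$ in finitely many blocks.

If exactly one of $\operatorname{in}_i(x^0)$ and $\operatorname{out}_i(x^0)$ is infinite, put $B_i=\{p^0_i\}$. Since $G(x^0,p^0)$ is finite, $p_i^0=\alpha_i$ when the inflow is infinite, and $p_i^0=\beta_i$ when the outflow is infinite. At this price the penalty term at $i$ vanishes for all $x\in\mathcal X$. At all other nodes put $B_i=[\alpha_i,\beta_i]$. The set $B=\prod_iB_i$ is compact.

Let $\nu_i^0=\operatorname{in}_i(x^0)-\operatorname{out}_i(x^0)$ if both terms are finite, and $\nu_i^0=0$ otherwise. For $(x,p)\in\mathcal X\times B$ define

$$
\nu_i(x)=\nu^0_i+\sum_e(x_{e,i}-x^0_{e,i}),\qquad
H(x,p)=\operatorname{gap}(x,p)+\sum_i\max_{t\in B_i}(p_i-t)\nu_i(x).
$$

All terms of $H$ are nonnegative and continuous in $p$. Moreover $G\le H$ and $H(x^0,p^0)<+\infty$. When $x^0$ is replaced by $x$, only finitely many terms change, and the changes involving $p$ cancel. Thus

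$$
H(x,p)=H(x^0,p)+\Theta(x) \tag{4}
$$

for a real function $\Theta$ on $\mathcal X$, which is bounded below by $-H(x^0,p^0)$. Let $q$ be any minimizer of the lower semicontinuous function $H(x^0,\cdot)$ on $B$.

Fix $\varepsilon>0$ and $x\in\mathcal X$ with $\Theta(x)\le\inf\Theta+\varepsilon$. Let $F\subset A$ and $J\subset N$ be finite, with $N_e\subset J$ for all $e\in F$. Denote by $H_{F,J}$ the corresponding partial sum of $H$. For allocations $y$ equal to $x$ outside $F$, put

$$
L(y,p)=\sum_{e\in F}f_e(y_e)-\sum_{i\in J}p_i\nu_i(y).
$$

By the definition of the conjugate,

$$
H_{F,J}(y,p)=\max_{p'\in B}L(y,p')-\inf_{y'}L(y',p).
$$

The minimax theorem therefore gives $\inf_{y,p}H_{F,J}(y,p)=0$. On the other hand,

$$
H_{F,J}(x,p)=H_{F,J}(y,p)+\Theta(x)-\Theta(y)\le H_{F,J}(y,p)+\varepsilon.
$$

So the compact sets $\{p\in B:H_{F,J}(x,p)\le\varepsilon\}$ are nonempty. They decrease as $F$ and $J$ grow, and hence have a common point $p$. By (4),

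$$
G(x,q)\le H(x,q)\le H(x,p)\le\varepsilon.\qquad\square
$$

## 5 Duality for constrained problems

We now restore the balance equations without changing the price vector $q$. The first lemma is a monotone version of the exchange property associated with submodular conjugates; compare [13].

**Lemma 2** *Let $e\in A$, $a,b\in\operatorname{dom}f_e$, $p\in\mathbb R^N$ and $\delta>0$. Put $P=\{i:a_i>b_i\}$ and $R=[a\wedge b,a\vee b]$. There is a map $Y:\prod_{i\in P}[b_i,a_i]\to R$ such that $Y_i(t)=t_i$ for $i\in P$, the component $Y_j$ is nonincreasing for $j\notin P$, and*

$$
\gamma_e(Y(t),p)\le\gamma_e(a,p)+\gamma_e(b,p)+\delta.
$$

*Proof* Put $F=\gamma_e(\cdot,p)$. Its conjugate $\varphi(r)=f_e^*(p+r)-f_e^*(p)$ is finite and submodular, and $\varphi(0)=0$. Hence

$$
\varphi(r)\ge\varphi(r^+)+\varphi(-r^-)\ge\langle r^+,a\rangle-\langle r^-,b\rangle-F(a)-F(b).
$$

Let $R_t=\{y\in R:y_P=t\}$. Given $r$, define $y\in R_t$ by taking, for $j\notin P$, $y_j=a_j$ if $r_j\ge0$ and $y_j=b_j$ otherwise. Then $\langle r,y\rangle\le\langle r^+,a\rangle-\langle r^-,b\rangle$. By the minimax theorem,

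$$
\min_{R_t}F=\sup_r\min_{y\in R_t}\bigl(\langle r,y\rangle-\varphi(r)\bigr)\le F(a)+F(b).
$$

Choose $\eta>0$ with $\eta\|y\|_2^2\le\delta$ on $R$. Let $Y(t)$ be the unique minimizer of $F+\eta\|\cdot\|_2^2$ on $R_t$. Only the monotonicity remains to be shown.

Let $Y^k(t)$ minimize $F(y)+\eta\|y\|_2^2+k\|y_P-t\|_2^2$ on $R$. As $k\to\infty$, every cluster point of $Y^k(t)$ lies in $R_t$ and, by lower semicontinuity, equals $Y(t)$. So $Y^k(t)\to Y(t)$.

Let $h_k(y)=\eta\|y\|_2^2+k\|y_P\|_2^2$ on $R$, and $h_k=+\infty$ elsewhere. By strong convexity, $\varphi_k=(F+h_k)^*$ is finite and differentiable, and $Y^k(t)=\nabla\varphi_k(2kt,0)$. Furthermore,

$$
\varphi_k(r)=\inf_s\bigl(\varphi(s)+h_k^*(r-s)\bigr),
$$

because the right side is finite and convex, hence closed. The function $h_k^*$ is separable and convex, so the expression under the infimum is submodular in $(r,s)$. Therefore $\varphi_k$ is submodular. It follows that $Y^k_j$, and then $Y_j$, is nonincreasing for $j\notin P$. □

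**Lemma 3** *Let $\alpha\le q$ and $\varepsilon>0$. For every allocation $x$ and every deficient allocation $\hat x$ there is a deficient allocation $y$ with*

$$
\operatorname{gap}(y,q)\le\operatorname{gap}(x,q)+\sum_i(q_i-\alpha_i)\operatorname{ex}_i(x)+\operatorname{gap}(\hat x,\alpha)+\varepsilon. \tag{5}
$$

*Proof* Choose $\delta_e>0$ with $\sum_e\delta_e\le\varepsilon$. Let $Y_e$ be given by Lemma 2 for $a=x_e$, $b=\hat x_e$, $p=\alpha$ and $\delta=\delta_e$. Say that $i$ *controls* the port $(e,i)$ if $x_{e,i}>\hat x_{e,i}$. List the ports controlled by each node in a finite or infinite sequence.

We start from $y=x$ and maintain the inequalities

$$
b_i:=\operatorname{ex}_i(x)+\sum_e(y_{e,i}-x_{e,i})\ge0,\qquad i\in N. \tag{6}
$$

Visit the nodes in a sequence that contains each of them infinitely often. On a visit to $i$, take the first controlled port with $y_{e,i}>\hat x_{e,i}$, if there is one. Lower $y_{e,i}$ by $\min\{b_i,\ y_{e,i}-\hat x_{e,i}\}$. Then replace $y_e$ by the value of $Y_e$ at the controlled coordinates of $y_e$. By Lemma 2, uncontrolled coordinates can only increase, so (6) is preserved.

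At every finite stage only finitely many blocks have changed. For each block,

$$
\begin{aligned}
\gamma_e(y_e,q)&=\gamma_e(x_e,q)+\gamma_e(y_e,\alpha)-\gamma_e(x_e,\alpha)-\langle q-\alpha,y_e-x_e\rangle\\
&\le\gamma_e(x_e,q)+\gamma_e(\hat x_e,\alpha)+\delta_e-\langle q-\alpha,y_e-x_e\rangle .
\end{aligned}
$$

Summing over $e$ and using (6) gives (5) at every finite stage. Each coordinate moves monotonically in a bounded interval. By lower semicontinuity, the limit, again denoted by $y$, is an allocation and satisfies (5).

It remains to check that $y$ is deficient. Fix $i$. Suppose first that every port controlled by $i$ reaches its value in $\hat x$ at a finite stage. Then $y_{e,i}\le\hat x_{e,i}$ for all $e$, and

$$
\operatorname{in}_i(y)\le\operatorname{in}_i(\hat x)\le\operatorname{out}_i(\hat x)\le\operatorname{out}_i(y).
$$

Otherwise only finitely many ports controlled by $i$ ever change, and $b_i=0$ after every sufficiently late visit to $i$. In particular $\operatorname{ex}_i(x)$ is finite. By monotone convergence on the uncontrolled ports, the series $\sum_e(y_{e,i}-x_{e,i})$ converges absolutely to $-\operatorname{ex}_i(x)$. If $\operatorname{out}_i(x)$ is infinite, so is $\operatorname{out}_i(y)$. If it is finite, then $\operatorname{in}_i(x)$ is finite too, and

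$$
\operatorname{in}_i(y)-\operatorname{out}_i(y)=\operatorname{in}_i(x)-\operatorname{out}_i(x)-\operatorname{ex}_i(x)\le0.\qquad\square
$$

The next lemma is of Cantor–Bernstein type.

**Lemma 4** *Let $x^-$ be deficient, $x^+$ abundant, $q\in\mathbb R^N$ and $\varepsilon>0$. There is a flow $y$ with*

$$
\operatorname{gap}(y,q)\le\operatorname{gap}(x^-,q)+\operatorname{gap}(x^+,q)+\varepsilon.
$$

Here and below, the signs in $x^\pm$ are labels.

*Proof* Choose $\delta_e>0$ with $\sum_e\delta_e\le\varepsilon$. Let $Y_e$ and $P_e$ be given by Lemma 2 for $a=x_e^+$, $b=x_e^-$, $p=q$ and $\delta=\delta_e$. Apply Lemma 1 with the nodes as markets, the ports at $i$ as $K_i$, quotes in $[0,1]$ and $\eta_i=1$. Take

$$
Q_{(e,i)}(\pi)=Y_{e,i}(t^e),\qquad t^e_j=x^-_{e,j}+\pi_{(e,j)}(x^+_{e,j}-x^-_{e,j})\quad(j\in P_e).
$$

Lemma 2 and (H)(b) give the required properties of these functions. Put $y_e=Y_e(t^e)$ for the resulting $\pi$. The bound on the gap follows from Lemma 2.

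If all quotes at $i$ are $0$, then $y_{e,i}\le x^-_{e,i}$ for all $e$, so $\operatorname{in}_i(y)\le\operatorname{out}_i(y)$. If they are all $1$, then $y_{e,i}\ge x^+_{e,i}$ for all $e$, so the reverse inequality holds. Thus (ii) and (iii) of Lemma 1 exclude any imbalance. □

We come to the main result.

**Theorem 2** *Under (H), for every $\alpha\le\beta$ in $\mathbb R^N$ there is $q\in[\alpha,\beta]$ such that*

$$
g(q)\le g^-(\alpha)+g^+(\beta).
$$

*Proof* Take $q$ from Theorem 1. The sum of the first two terms on the right of (5) is at most $G(x,q)$, which can be made arbitrarily small. So Lemma 3 gives $g^-(q)\le g^-(\alpha)$.

Replacing each $f_e(y)$ by $f_e(-y)$, and all prices by their negatives, preserves (H) and exchanges inflow with outflow. The same argument therefore gives $g^+(q)\le g^+(\beta)$. Finally, $g(q)\le g^-(q)+g^+(q)$ by Lemma 4. □

**Corollary 1** *Under (H), the following statements are equivalent:*

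- (i) *Strong duality holds for (P).*
- (ii) *There are a lower price vector $\alpha$ and an upper price vector $\beta$ with $\alpha\le\beta$.*

*Moreover, (P) has zero duality gap if and only if $\inf_{\alpha\le\beta}\bigl(g^-(\alpha)+g^+(\beta)\bigr)=0$.*

*Proof* Sufficiency in both assertions follows from Theorem 2. For necessity, take $\alpha=\beta$ and use $g^\pm\le g$. □

**Remark 2** To show that $\alpha$ is a lower price vector, it suffices to choose $x_e\in\partial f_e^*(\alpha)$ for each block and to check one inequality at each node. The same applies to upper price vectors. No flow has to be known in advance, and the total cost plays no role.

## 6 On the hypotheses

In Examples 2 and 3, and in the second part of Example 4, one part of (H) is removed. In each case there is an ordered pair of constant lower and upper price vectors, and yet $g\equiv+\infty$. We do not know whether the sign condition (b) can be removed.

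**Example 2** (Submodularity) This linear example is modeled on Yablo's paradox [20], with an amplification of the kind used in [16]. Let $N=\{1,2,\dots\}$ and $w_i=2+i\sum_{l<i}w_l$. Node $i$ has an entry arc with flow $y_i\in[0,w_i]$ and zero cost. For $i<j$, a block with activity $\xi_{ij}\in[0,w_i+1]$ takes $\xi_{ij}$ units from $i$ and $j\xi_{ij}$ units from $j$, at cost $-j\xi_{ij}$. All of (H) holds except (c).

The vector $\alpha\equiv0$ is a lower price vector: take $y=0$ and all activities maximal. The vector $\beta\equiv1$ is an upper price vector: take $y=w$ and all activities zero.

Suppose that some flow has a finite gap with some $p$, and put $t_j=j(1-p_j)$. The balance equations read

$$
y_i=\sum_{j>i}\xi_{ij}+i\sum_{l<i}\xi_{li},
$$

so $\xi_{ij}\le w_i$. The gap is therefore at least

$$
\sum_i(w_i-y_i)p_i^++\sum_{i<j}(t_j-p_i)^++\sum_{i<j}\xi_{ij}(p_i-t_j)^+.
$$

Let $\ell=\limsup_jt_j$. The second sum shows that $\ell\le p_i$ for every $i$. Hence $(t_j)$ is bounded above, and $\liminf_jp_j\ge1$. The first sum now gives $w_i-y_i\to0$. By the choice of $w_i$, we get $\sum_{j>i}\xi_{ij}\ge1$ for large $i$.

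The third sum then gives $(p_i-\sup_{j>i}t_j)^+\to0$, so $\ell\ge1$. But then $p_i\ge1$ for all $i$, so $t_j\le0$ for all $j$, and $\ell\le0$. This is a contradiction.

**Example 3** (Finite conjugates) Node 1 has countably many entry arcs with zero cost on $[0,1]$. Node 2 has countably many exit arcs with cost $-\xi$ on $[0,1]$. Both families are infinite. One arc from 1 to 2 has gain 1 and zero cost on $\mathbb R_+$, and so violates (a).

The constants $0$ and $1$ are lower and upper price vectors. Every flow has finite throughput, so a finite gap requires $p_1\le0$ and $p_2\ge1$. The middle arc requires $p_2\le p_1$. Hence $g\equiv+\infty$.

**Example 4** (Primal attainment and countability) A single node has entry arcs with costs $\xi/n$ on $[0,1]$, for $n\ge1$, and one exit arc with cost $-2\xi$ on $[0,1]$. Sending one unit through the $n$th entry arc shows that $g(0)=0$. However, no flow has gap zero with any price. A positive price would require infinite inflow, and a nonpositive price would require inflow $0$ and outflow $1$.

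Now take uncountably many disjoint copies. The constants $0$ and $2$ are lower and upper price vectors. The gap of any flow is a sum of uncountably many positive numbers, so $g\equiv+\infty$.

## 7 Minimum cost flows on countable networks

By a *network* we mean a countable problem whose blocks are the arcs of Example 1. Theorem 2 and Corollary 1 apply to every such network. In particular, they apply to the model of [12, Sect. 8] without local finiteness, nonnegativity or summability of the costs.

Feasibility alone does not give duality here. Let one node have demand $1$ and entry arcs with costs $4^n\xi$ on $[0,2^{-n}]$, for $n\ge1$. The only flow has gap $\sum_n2^{-n}(4^n-p)^+=+\infty$. The next two results describe classes in which the condition of Corollary 1 always holds.

**Corollary 2** *Consider a network in which every arc between two nodes has gain 1 and a cost that is smallest at zero. Suppose that the entry and exit arcs have compact domains $[l_e,u_e]$, on which their costs are Lipschitz with a common constant $K$. If at each node*

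$$
\sum_{\rm entry}l_e\le\sum_{\rm exit}u_e\qquad\text{and}\qquad\sum_{\rm exit}l_e\le\sum_{\rm entry}u_e,
$$

*then $g(q)=0$ for some $q\in[-K,K]^N$.*

*Proof* Put $l_e$ on the entry arcs, $u_e$ on the exit arcs, and zero elsewhere. This allocation is deficient and has gap zero at the constant price $-K$. Exchanging $l_e$ and $u_e$ gives an abundant allocation with gap zero at the constant price $K$. Apply Theorem 2. □

The next corollary is a duality theorem for transportation problems whose total mass and total surplus may be infinite.

**Corollary 3** *Let $S$ and $T$ be disjoint nonempty countable sets, with finite weights $w_i\ge0$ for $i\in S\cup T$. Let $(v_{ab})_{a\in S,b\in T}$ be a nonnegative matrix in which each row and each column is bounded. Then there is $\pi\ge0$, with $\pi_a+\pi_b\ge v_{ab}$ for all $a,b$, that has the following property. For every $\varepsilon>0$ there is a matrix $\xi\ge0$, with row and column sums $\xi(i)\le w_i$, such that*

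$$
\sum_{a,b}\xi_{ab}(\pi_a+\pi_b-v_{ab})+\sum_{i\in S\cup T}\pi_i\bigl(w_i-\xi(i)\bigr)\le\varepsilon .
$$

*Proof* Give each $a\in S$ an entry arc and each $b\in T$ an exit arc, with zero cost on $[0,w_a]$ and $[0,w_b]$ respectively. Join $a$ to $b$ by an arc with gain 1 and cost $-v_{ab}\xi$ on $[0,w_a+1]$. Put

$$
\alpha_a=0,\qquad\alpha_b=-\sup_av_{ab},\qquad\beta_a=\sup_bv_{ab},\qquad\beta_b=0.
$$

At $\alpha$ there is an allocation with gap zero and no inflow. At $\beta$ there is one with gap zero and no outflow. Take $q$ from Theorem 2, and put $\pi_a=q_a$ and $\pi_b=-q_b$.

In any flow, the arc from $a$ to $b$ has at least one unit of spare capacity, so it contributes at least $(v_{ab}-\pi_a-\pi_b)^+$ to the gap. Since $g(q)=0$, this number is zero. The expression in the statement is then exactly the gap. □

For integer slopes the obstruction of Example 4 disappears, and both optima are attained.

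**Theorem 3** *Consider a network with all gains equal to 1. Suppose that each cost is piecewise linear on a compact interval, with finitely many pieces and integer slopes. The following statements are equivalent:*

- (i) *There are a flow $x$ and an integer vector $q$ with $\operatorname{gap}(x,q)=0$.*
- (ii) *There are $\alpha\le\beta$, a deficient allocation $x^-$ and an abundant allocation $x^+$ with $\operatorname{gap}(x^-,\alpha)=\operatorname{gap}(x^+,\beta)=0$.*

*Given (ii), one can take $\lfloor\alpha\rfloor\le q\le\lfloor\beta\rfloor$.*

*Proof* Only (ii) ⇒ (i) needs proof. Each $c_e^*$ is affine between consecutive integers. For $\theta\in[0,1)$, the number $\lfloor p_j+\theta\rfloor-\lfloor p_i+\theta\rfloor$ is the floor or the ceiling of $p_j-p_i$, and its mean over $\theta$ is $p_j-p_i$. This also covers entry and exit arcs, with price $0$ at the missing end.

A nonnegative affine function that vanishes inside an interval vanishes at both ends. So (ii) is preserved when $\alpha$ and $\beta$ are rounded down, and we assume that they are integer.

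We use the notation of the proof of Theorem 1. The box $B$ has integer bounds, and the mean over $\theta$ of $H(x^0,\lfloor q+\theta\rfloor)$ equals $H(x^0,q)$. Hence the minimizer $q$ can be chosen integer. That proof shows that $\inf_{\mathcal X}H(\cdot,q)=0$.

Add a root node as the missing end of all entry and exit arcs. Add also an arc from each node $i$ to the root, carrying $\nu_i(x)$. The difference of two elements of $\mathcal X$ is a finitely supported circulation in this enlarged network. The function $H(\cdot,q)$ is a sum, over its arcs, of convex piecewise linear functions with integer slopes.

We construct $x^n\in\mathcal X$, for $n\ge1$, with $H(x^n,q)\le2^{-n}$, starting from any such $x^1$. Given $x^n$, choose $x'\in\mathcal X$ with $H(x',q)\le2^{-n-1}$. By conformal decomposition [17], write

$$
x'-x^n=\sum_k\lambda_kC_k,\qquad\lambda_k>0,
$$

where the $C_k$ are finitely many signed simple cycles whose signs agree with those of $x'-x^n$. Among the minimizers of

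$$
h(\tau)=H\Bigl(x^n+\sum_k\tau_kC_k,\ q\Bigr),\qquad 0\le\tau\le\lambda,
$$

choose one with the least $\sum_k\tau_k$. Put $x^{n+1}=x^n+\sum_k\tau_kC_k$.

If $\tau_k>0$, the left partial derivative of $h$ in coordinate $k$ at $\tau$ is a negative integer. By convexity and the agreement of signs, this derivative is nondecreasing in every coordinate. It is therefore at most $-1$ at all points of $[0,\tau]$ whose $k$th coordinate is positive. Hence

$$
\sum_k\tau_k\le h(0)-h(\tau)\le2^{-n}.
$$

A simple cycle uses at most two arcs at a node, so $\sum_e|x^{n+1}_{e,i}-x^n_{e,i}|\le2^{1-n}$ for every $i$. Thus $x^n$ converges to an allocation $\bar x$, and the convergence is in $\ell^1$ at each node. Infinite inflows and outflows stay infinite, and finite ones converge. It follows that $G(\bar x,q)=0$.

For an arc, Lemma 2 holds with $\delta=0$: the set $P$ has at most one element, and one can take $Y(t)$ on the segment $[a,b]$. So Lemmas 3 and 4 hold for networks with $\varepsilon=0$. Lemma 3 and its mirror image, applied to $\bar x$ and $x^\mp$, give a deficient and an abundant allocation with gap zero at $q$. Lemma 4 gives the required flow. □

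**Remark 3** Theorem 3 contains the max-flow min-cut theorem of [1], which was not used in its proof. Consider a countable capacitated network with a source $s$ and a sink $t$. Saturate and set aside any arc from $s$ to $t$. Regard the other arcs leaving $s$ as entry arcs, and those entering $t$ as exit arcs. Give the exit arcs the cost $-\xi$, and all other arcs zero cost.

Condition (ii) holds with $\alpha\equiv0$ and $\beta\equiv1$. We obtain a flow and $q\in\{0,1\}^N$ with gap zero. This flow saturates every arc leaving $\{s\}\cup\{i:q_i=0\}$ and vanishes on every arc entering that set.

## References

1. Aharoni, R., Berger, E., Georgakopoulos, A., Perlstein, A., Sprüssel, P.: The max-flow min-cut theorem for countable networks. J. Combin. Theory Ser. B **101**, 1–17 (2011)
2. Aharoni, R., Berger, E., Georgakopoulos, A., Sprüssel, P.: Strongly maximal matchings in infinite weighted graphs. arXiv:0911.4010
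3. Bertsekas, D.P.: Network Optimization: Continuous and Discrete Models. Athena Scientific, Belmont (1998)
4. Bertsekas, D.P.: Extended monotropic programming and duality. J. Optim. Theory Appl. **139**, 209–225 (2008)
5. Burachik, R.S., Majeed, S.N.: Strong duality for generalized monotropic programming in infinite dimensions. J. Math. Anal. Appl. **400**, 541–557 (2013)
6. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
7. Fleiner, T.: A fixed-point approach to stable matchings and some applications. Math. Oper. Res. **28**, 103–126 (2003)
8. Ghate, A.: Duality in countably infinite monotropic programs. SIAM J. Optim. **27**, 2010–2033 (2017)
9. Gonczarowski, Y.A., Kominers, S.D., Shorrer, R.I.: To infinity and beyond: scaling economic theories via logical compactness. arXiv:1906.10333
10. Hatfield, J.W., Kominers, S.D., Nichifor, A., Ostrovsky, M., Westkamp, A.: Stability and competitive equilibrium in trading networks. J. Polit. Econ. **121**, 966–1005 (2013)
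11. Kelso, A.S., Crawford, V.P.: Job matching, coalition formation, and gross substitutes. Econometrica **50**, 1483–1504 (1982)
12. Luc, D.T., Volle, M.: Duality for extended infinite monotropic optimization problems. Math. Program. **189**, 409–432 (2021)
13. Murota, K.: Discrete Convex Analysis. SIAM, Philadelphia (2003)
14. Nourollahi, S., Ghate, A.: Duality in convex minimum cost flow problems on infinite networks and hypernetworks. Networks **70**, 98–115 (2017)
15. Restall, G.: Arithmetic and truth in Łukasiewicz's infinitely valued logic. Logique et Analyse **35**, 303–312 (1992)
16. Rheinboldt, W.C.: On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows. J. Math. Anal. Appl. **32**, 274–307 (1970)
17. Rockafellar, R.T.: Network Flows and Monotropic Optimization. Wiley, New York (1984)
18. Tarski, A.: A lattice-theoretical fixpoint theorem and its applications. Pacific J. Math. **5**, 285–309 (1955)
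19. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321 (1978)
20. Yablo, S.: Paradox without self-reference. Analysis **53**, 251–252 (1993)

*Correction to a citation: the amplification mentioned in Example 2 is that of Restall [15], not [16].*
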